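# Fast Multiplication with Long N-grams via Pairwise Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Paskov, Mitchell, and Hastie that every node matrix of a corpus of $n$ words can be stored in $O(n)$ memory and multiplied with a vector, on either side, in $O(n)$ operations. The proof is a single induction: replace the two suffixes that agree longest by their common prefix, and repeat. This one step both bounds the number of columns and shows that $n-1$ vector additions generate all of them. The argument uses no suffix tree, no sorting, and no outside result.

## 1 Introduction

The N-gram matrix of a corpus records how often each string of consecutive words occurs in each document. Fitting a model to these counts typically requires many products with the matrix and its transpose. When long N-grams are allowed, the number of non-zero entries can greatly exceed the length of the corpus, so even sparse multiplication is expensive.

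The main result of (Paskov, 2015), Theorem 2 there, removes this obstacle. It concerns *node matrices*, in which N-grams that occur at exactly the same positions are represented at most once. For any such matrix, storage and multiplication are linear in the corpus length. The original argument develops the generalized suffix tree, restricts it to the selected columns, and compensates for the discarded leaves with a correction matrix.

This paper derives the same theorem from one observation. In any list of strings, take two with the longest common prefix. *A string that is a prefix of exactly one of these two is a prefix of nothing else in the list.* The two can therefore be merged at the cost of one addition, and induction does the rest.

Section 2 contains the proof, which is complete by the end of section 2.2. Section 3 compares it with the original proof and with an alternative based on suffix arrays.

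### 1.1 Related Work

The theorem is due to (Paskov, 2015), as is the idea of multiplying quickly by writing columns as sums of other columns. That work credits (Zhang, 2006) with the removal of redundant columns. Suffix arrays are used by (Yamamoto, 2001) to group all substrings of a corpus into at most $2n-1$ classes. Weighted substring counts also arise in string kernels, which are computed with suffix trees by (Vishwanathan, 2004) and with suffix arrays by (Teo, 2006). Multiplication by means of differences and running sums is a standard technique; see (Kozma, 2026) for a recent use and for pointers to results on much broader classes of matrices.

Two devices used below are classical. Merging an extremal pair and recursing is the pattern of (Huffman, 1952). Running a chain of additions backwards to obtain the transposed map is the duality of (Knuth, 1981), and we verify the instance we need directly. The contribution here is the proof of Lemma 1, together with the observation that this lemma alone gives the theorem.

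### 1.2 Background and Notation

A corpus consists of non-empty documents $D_1,\dots,D_N$ of total length $n$ over an arbitrary alphabet, so $N\le n$. Number its positions $1,\dots,n$. Position $j$ lies in document $D_{d(j)}$, and $u_j$ denotes the suffix of that document starting at $j$. We write $s\sqsubseteq u$ if $s$ is a prefix of $u$, allowing $s=u$, and we write $\mathbf e_j$ for a standard basis vector.

An *N-gram* is a non-empty substring $s$ of some document. Its *occurrence vector* marks the positions at which it starts:

$$\chi(s)=\sum_{j:\ s\sqsubseteq u_j}\mathbf e_j\in\mathbb R^n .$$

Let $A$ be the $N\times n$ matrix whose $j$-th column is $\mathbf e_{d(j)}$. Then $A\chi(s)$ lists the number of occurrences of $s$ in each document. The *N-gram matrix* of a set $\mathcal S$ of N-grams has the columns $A\chi(s)$ for $s\in\mathcal S$. It is a *node matrix*, written $\mathcal X$, if the members of $\mathcal S$ have distinct occurrence vectors. The set $\mathcal S$ is otherwise arbitrary.

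This definition covers every node matrix of (Paskov, 2015). There, one N-gram is chosen for each node in an arbitrary set of non-root suffix tree nodes. That N-gram starts exactly at the leaves below its node, and distinct nodes have distinct leaf sets because internal nodes branch.

Memory is counted in words, each holding a scalar or an index of $O(\log n)$ bits. Array accesses and arithmetic operations have unit cost. This is also the accounting of the original theorem.

## 2 Fast Multiplication

### 2.1 Linear Dependencies in the Node Matrix

A *chain* on vectors $x_1,\dots,x_n$ is a list $x_1,\dots,x_{2n-1}$ in which each of the last $n-1$ terms is the sum of two earlier terms. The following lemma will place all occurrence vectors in one chain. Its strings are arbitrary and may be empty or repeated.

**Lemma 1.** *Given $n\ge1$ pairs $(u_1,x_1),\dots,(u_n,x_n)$, each consisting of a string and a vector, define for every string $s$*

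$$\sigma(s)=\sum_{j:\ s\sqsubseteq u_j}x_j .$$

*Then some chain on $x_1,\dots,x_n$ contains every non-zero $\sigma(s)$.*

*Proof.* We use induction on $n$; the case $n=1$ is immediate. For $n\ge2$, choose two pairs whose strings have a common prefix $t$ of the greatest possible length, and number them 1 and 2. Replace them by the single pair $(t,\,x_1+x_2)$. Induction gives a chain on $x_3,\dots,x_n,x_1+x_2$ that contains every non-zero sum for the new pairs. Writing $x_1,x_2$ in front of it gives a chain on $x_1,\dots,x_n$. Now suppose $\sigma(s)\neq0$.

- If $s$ is a prefix of both $u_1$ and $u_2$, or of neither, then the replacement leaves $\sigma(s)$ unchanged.
- If $s$ is a prefix of exactly one of them, then $s$ is longer than $t$. By the choice of $t$ it is a prefix of no other $u_j$, so $\sigma(s)$ is $x_1$ or $x_2$.

In both cases $\sigma(s)$ is in the chain. □

### 2.2 Fast Multiplication Algorithm

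Apply Lemma 1 to the $n$ suffixes of the corpus with $x_j=\mathbf e_j$, so that $\sigma=\chi$. We obtain indices $\ell(k),r(k)<k$ and $\kappa(s)\le 2n-1$ such that

$$x_k=x_{\ell(k)}+x_{r(k)}\quad(n<k<2n),\qquad\qquad \chi(s)=x_{\kappa(s)}\quad(s\in\mathcal S). \tag{1}$$

Reading these equations forwards multiplies by $\mathcal X^T$, and reading them backwards multiplies by $\mathcal X$.

**Theorem 1** (Theorem 2 of Paskov, 2015). *Every node matrix $\mathcal X$ of a corpus of $n$ words has a representation in $O(n)$ memory from which $\mathcal Xw$ and $\mathcal X^Ty$ can be computed, for any $w$ and $y$, in $O(n)$ operations.*

*Proof.* The occurrence vectors are distinct, so $\kappa$ is injective and $|\mathcal S|\le 2n-1$. Store the arrays $d,\ell,r,\kappa$, which hold fewer than $5n$ indices in total. Both products use a work array $z_1,\dots,z_{2n-1}$.

To compute $\mathcal X^Ty$, set $z_j=y_{d(j)}$ for $j\le n$, and then set $z_k=z_{\ell(k)}+z_{r(k)}$ for $k=n+1,\dots,2n-1$. By (1), $z_k=y^TAx_k$ for every $k$. Hence $(\mathcal X^Ty)_s=z_{\kappa(s)}$.

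To compute $\mathcal Xw$, set $z_{\kappa(s)}=w_s$ for $s\in\mathcal S$ and set all other entries to zero, so that

$$\mathcal Xw=\sum_k z_k\,Ax_k. \tag{2}$$

For $k=2n-1,\dots,n+1$, add $z_k$ to $z_{\ell(k)}$ and to $z_{r(k)}$, and then set $z_k=0$. By (1), each step preserves (2). At the end, (2) reads $\mathcal Xw=\sum_{j\le n}z_j\mathbf e_{d(j)}$, so it remains to add each $z_j$ into entry $d(j)$ of a zero vector of length $N$.

Every loop has fewer than $2n$ steps, each of constant cost. □

#### 2.2.1 Example and Efficiency

The corpus $D_1=aba$, $D_2=ab$ has suffixes $aba,\ ba,\ a,\ ab,\ b$. One sequence of merges is:

| Strings merged | Common prefix | New term |
|---|---|---|
| $aba,\ ab$ | $ab$ | $x_6=x_1+x_4$ |
| $ab,\ a$ | $a$ | $x_7=x_6+x_3$ |
| $ba,\ b$ | $b$ | $x_8=x_2+x_5$ |
| $a,\ b$ | empty | $x_9=x_7+x_8$ |

The N-grams $a,\ b,\ ab,\ ba,\ aba$ have occurrence vectors $x_7,\ x_8,\ x_6,\ x_2,\ x_1$ respectively.

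In general, $\mathcal X^Ty$ takes $n-1$ scalar additions and $\mathcal Xw$ takes $3n-2$. Neither product subtracts or multiplies scalars. The first count is optimal in the worst case. The single document $a^n$ has the node matrix $(n,n-1,\dots,1)$, so for generic $y$ the product has $n-1$ distinct entries besides the input $y$, and each requires an operation.

The proof also handles any N-gram matrix, redundant columns included, in $O(n+|\mathcal S|)$ memory and operations. The only change is that $w_s$ is added into $z_{\kappa(s)}$ instead of being assigned to it.

### 2.3 Matrix Data Structure

The remarks in this section are not needed for Theorem 1.

Each term of the chain in Lemma 1, except the last, is used as a summand exactly once. The chain is therefore one fully parenthesized sum of the $n$ positions. Its postfix form has $2n-1$ symbols. For each symbol, store one bit to distinguish operands from additions and one bit to mark whether it is a selected column. For each operand, also store its document number. This takes fewer than $n\lceil\log_2N\rceil+4n$ bits, provided that the data structure fixes the column order, as it does in (Paskov, 2015). One pass with a stack recovers the four arrays.

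Theorem 1, like the original, makes no claim about the time needed to find the representation. If a suffix tree with the selected nodes marked is available, a suitable chain can be read off in $O(n)$ time: visit the nodes in postorder and add up the children of each node one at a time.

## 3 Comparison with Other Proofs

**The suffix tree proof.** The argument of (Paskov, 2015) has the following steps, numbered as in that paper where applicable:

1. Take as background the generalized suffix tree, its linear size, and its representation of substrings by paths.
2. Identify columns with nodes, and their entries with leaf counts (Lemmas 1 and 2).
3. Restrict the tree to the selected nodes, and check that ancestry is preserved.
4. Define a matrix $\Phi$ that accounts for the leaves, and derive a recurrence for the columns (Theorem 1).
5. Bound the number of entries of $\Phi$, and evaluate the recurrence in both directions.

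Steps 3 and 4 could be shortened by working on the whole tree and padding $w$ with zeros, but the tree and its properties would still be needed. In the present proof, Lemma 1 replaces steps 1–4 and the bound on $\Phi$, and only the evaluation remains. The two *algorithms* are close relatives, since the merges trace out a binary refinement of the suffix tree. The proof neither establishes nor uses that fact.

**A suffix array proof.** A second proof can be assembled from standard parts, although we know of no source that states it for this theorem:

1. Sort the suffixes lexicographically and show that the occurrences of each N-gram form an interval.
2. Show that at most $2n-1$ distinct intervals arise, as in (Yamamoto, 2001). This is a separate argument, based on nesting or on the common prefixes of neighboring suffixes.
3. Express each interval as a difference of two initial segments, and evaluate both products with running sums.

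This route needs an ordering of the suffixes, two structural facts, and subtraction. Lemma 1 needs one structural fact, and the bound on the number of columns is simply the length of the chain.

## 4 Conclusion

Node matrices can be stored and multiplied at linear cost because all occurrence vectors of a corpus lie in one chain of $n-1$ additions. Merging the two strings that agree longest constructs that chain and proves it correct in a single induction. The chain depends only on the corpus, so selecting features amounts to choosing which of its terms to use.

## References

[1] David A. Huffman. A method for the construction of minimum-redundancy codes. *Proceedings of the IRE*, 40(9):1098–1101, 1952.

[2] Donald E. Knuth and Christos H. Papadimitriou. Duality in addition chains. *Bulletin of the EATCS*, 13:2–4, 1981.

[3] László Kozma, Jongseo Lee, and Michal Opler. Fast and simple multiplication of bounded twin-width matrices. arXiv:2602.20023, 2026.

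[4] Hristo S. Paskov, John C. Mitchell, and Trevor J. Hastie. Fast algorithms for learning with long N-grams via suffix tree based matrix multiplication. In *Proceedings of UAI*, 2015.

[5] Choon Hui Teo and S. V. N. Vishwanathan. Fast and space efficient string kernels using suffix arrays. In *Proceedings of ICML*, pages 929–936, 2006.

[6] S. V. N. Vishwanathan and Alexander J. Smola. Fast kernels for string and tree matching. In *Kernel Methods in Computational Biology*, pages 113–130, 2004.

[7] Mikio Yamamoto and Kenneth W. Church. Using suffix arrays to compute term frequency and document frequency for all substrings in a corpus. *Computational Linguistics*, 27(1):1–30, 2001.

[8] Dell Zhang and Wee Sun Lee. Extracting key-substring-group features for text classification. In *Proceedings of KDD*, pages 474–483, 2006.
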